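\documentclass[aps,pre,twocolumn,a4paper,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rH}{{\mathrm H}}
\newcommand{\rA}{{\mathrm A}}
\newcommand{\kHA}{k_{\mathrm{HA}}}
\newcommand{\kAH}{k_{\mathrm{AH}}}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Complementary AI, individual memory and the cycles of adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AI that replaces human skill can lock a population into dependence. We ask whether AI that needs the skill of its user leads instead to a stable balance. We study an infinite well-mixed population, without crowding, whose agents imitate successful peers, gain skill by practice and lose it by using AI. We prove that adoption can oscillate forever, although the usual description by the mean skill has no periodic orbit. Our main result concerns tools that pay only above a break-even skill, with smooth imitation, a ratio of erosion to learning that increases with skill, and a common initial skill away from break-even. We take the limit of slow skills and still slower exploration, in which individual memory is expected to disappear. One explicit number $\R$ then decides the long-term behaviour. For $\R\le1$, the late oscillations vanish in the limit. For $\R>1$, adoption approaches a unique limiting cycle, whose amplitude depends only on $\R$ and on the equilibrium adoption, and grows near threshold as $(\R-1)^{1/4}$. We then show, for payoffs affine in skill, that any positive complementarity can make a population of experts swing forever between almost no adoption and almost total dependence. This holds for a suitable benefit, slow erosion, rare exploration, fast relearning and strong selection. With a pure substitute, adoption in such a population is always monotone in time.
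\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

People who hand a task to a machine get less practice at it, and their unaided performance can decline~\cite{liu,budzyn}. Yet the machine often works best in skilled hands, since someone must frame the problem and catch the errors. This tension is an old theme in the study of automation~\cite{bainbridge}. It reappears with generative AI, which in one field experiment helped strong performers and harmed weak ones~\cite{otis}. A tool of this kind consumes the skill on which its value rests.

Recent models have explained how skill erosion produces tipping points and lock-in, both for a single learner~\cite{huang} and for a population~\cite{park,sole,frigerio,lambiotte}. Frigerio et al.~\cite{frigerio} and Lambiotte~\cite{lambiotte} give each agent a skill that records their own past use of AI. Lambiotte calls this \emph{individual memory}, and derives the thresholds of adoption and return for a tool whose output does not depend on skill. These studies suggest two expectations. The first is that a tool which complements expertise stabilises the population, as it narrows the bistable window (Appendix~D of Ref.~\cite{lambiotte}). The second is that individual memory is negligible when skills change slowly: every agent then carries almost the same skill, and one can follow the mean skill alone.

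Here, we ask what a population does in the long run when the tool complements skill. We show that both expectations can fail. Adoption need not settle at all, and individual memory can decide whether it does even for arbitrarily slow skills. After setting up the model (Sec.~\ref{sec:model}), we proceed in three steps.

First, we identify two situations without cycles (Sec.~\ref{sec:dynamics}). A population of experts adopts a pure substitute monotonically, and a population whose members share one skill has no periodic orbit, whatever the payoffs.

Second, we solve the limit of slow skills for tools that pay only above a break-even skill (Sec.~\ref{sec:settle}). The result covers general smooth payoffs, learning curves and imitation rules, at any strength of selection, for populations that start with a common skill. We obtain the exact threshold for sustained oscillations and prove that the limiting cycle is unique. Above threshold, differences of skill that vanish in the limit sustain swings of adoption that do not.

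Third, we show that the tool need not favour experts over novices (Sec.~\ref{sec:any}). When erosion is slow, exploration rare, relearning fast and selection strong, any positive complementarity can produce cycles of almost full amplitude.

Oscillations are familiar in games with environmental feedback~\cite{weitz,tilman}. There, all players share one environment, and payoffs depend directly on the frequencies of the strategies. Booms and busts of AI have also been obtained from the diffusion of innovations on networks~\cite{roman}. In our setting, the payoff of an agent depends only on their own behaviour and skill, and the cycle exists because skill is private. To our knowledge, this mechanism and its threshold have not been described before.

\section{Model}\label{sec:model}

We use the model of Refs.~\cite{frigerio,lambiotte} without crowding, and allow general payoffs and learning curves. An agent works without AI (H) or with it (A), has a skill $s\in[0,1]$, and earns $\pi_\rH(s)$ or $\pi_\rA(s)$. Skill follows
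\begin{equation}
\dot s=\eps\,v_\rH(s)\ \text{ in H},\qquad \dot s=-\eps\,v_\rA(s)\ \text{ in A},
\label{eq:skill}
\end{equation}
where $v_\rH,v_\rA\ge0$ and $v_\rH(1)=v_\rA(0)=0$. The parameter $\eps$ sets the speed of skills relative to behaviour.

Each agent $i$ observes a random peer $j$ at rate $2$, which fixes the unit of time, and copies their behaviour with probability
\begin{equation}
\tfrac12\big[1+G(\pi_j-\pi_i)\big].
\end{equation}
The rule $G$ is odd and non-decreasing, with $|G|\le1$. Examples are the linear rule $G(\pi)=\beta\pi$, the Fermi rule $G(\pi)=\tanh\beta\pi$, and the rule $G={\rm sign}$, under which only better peers are copied. For a smooth rule, we call $\beta=G'(0)$ the strength of selection. Agents also explore, by switching spontaneously at rate $\mu>0$.

Our main example is the \emph{affine model} of Ref.~\cite{lambiotte},
\begin{equation}
\begin{aligned}
\pi_\rH&=s,& \pi_\rA&=b+\eta s,\\
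\eps v_\rH&=\lambda_\rH(1-s),& \eps v_\rA&=\lambda_\rA s .
\end{aligned}
\label{eq:affine}
\end{equation}
The tool is a substitute for $\eta=0$ and complementary for $\eta>0$. It amplifies differences of skill for $\eta>1$. Reference~\cite{lambiotte} considered $0\le\eta<1$.

\section{Population dynamics}\label{sec:dynamics}

Let $n_\rH$ and $n_\rA$ be the measures of skill among non-users and users, with total masses $1-x$ and $x$. They obey
\begin{align}
\partial_tn_\rH&=-\eps\,\partial_s(v_\rH n_\rH)-\kHA n_\rH+\kAH n_\rA,\nonumber\\
\partial_tn_\rA&=\eps\,\partial_s(v_\rA n_\rA)+\kHA n_\rH-\kAH n_\rA,
\label{eq:rate}
\end{align}
with the switching rates
\begin{align*}
\kHA(s)&=\mu+\int\big[1+G(\pi_\rA(s')-\pi_\rH(s))\big]n_\rA(ds'),\\
\kAH(s')&=\mu+\int\big[1-G(\pi_\rA(s')-\pi_\rH(s))\big]n_\rH(ds).
\end{align*}
A solution is the law of a tagged agent who follows Eq.~\eqref{eq:skill} and switches at these rates. The rates are bounded and Lipschitz in $(n_\rH,n_\rA)$ for the total variation norm, so Picard iteration gives a unique solution for all times. All our results concern Eq.~\eqref{eq:rate}.

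\subsection{A substitute is adopted monotonically}

\begin{proposition}\label{prop:substitute}
In the affine model with $\eta=0$, suppose that all agents start as non-users with skill $1$. Then $x(t)$ is non-decreasing, for every rule and all values of $b$, $\lambda_\rH$, $\lambda_\rA$ and $\mu$.
\end{proposition}

\begin{proof}
Order the states of an agent by the product order, with H above A, and order populations stochastically. The rate $\kHA(s)=\mu+x[1+G(b-s)]$ is non-increasing in $s$ and in the population. The rate $\kAH$ does not depend on the agent's skill, and is non-decreasing in the population. The basic coupling~\cite{liggett} therefore keeps two tagged agents ordered if they start ordered and are driven by ordered populations. By Picard iteration, the flow preserves the order. The initial state is the largest one, so $n(t')\preceq n(0)$, and hence $n(t+t')\preceq n(t)$.
\end{proof}

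\subsection{Equations for the two groups}

In the rest of this section and in Sec.~\ref{sec:settle}, we assume the following.
\begin{itemize}
\item[(A1)] The functions $v_\rH,v_\rA,\pi_\rH,\pi_\rA$ and $G$ are smooth and independent of $\eps$. On the range of payoff differences, $G'>0$ and $|G|<1$.
\item[(A2)] On $[0,1]$, $v_\rH+v_\rA>0$, and $r=v_\rA/(v_\rH+v_\rA)$ has a positive derivative.
\item[(A3)] There is a break-even skill $s_*\in(0,1)$ such that $\pi_\rA(s)-\pi_\rH(s)$ has the sign of $s-s_*$, and has a positive derivative at $s_*$.
\end{itemize}
We measure skill by $\xi=\int_{s_*}^sds'/(v_\rH+v_\rA)$, and regard all functions as functions of $\xi$. Equation~\eqref{eq:skill} becomes
\begin{equation}
\dot\xi=\eps\,[\mathbf 1_\rH-r(\xi)].
\end{equation}
Write $F(\xi,\xi')=G(\pi_\rA(\xi')-\pi_\rH(\xi))$ and $f(\xi)=F(\xi,\xi)$. We set
\begin{equation}
x_*=1-r(0),\qquad g=f'(0)>0,\qquad\Gamma=r'(0)>0,
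\end{equation}
and abbreviate $y=x(1-x)$ and $y_*=x_*(1-x_*)$. At the adoption $x_*$, learning and erosion balance at the break-even skill.

Let $\av\cdot$, $\av\cdot_\rH$ and $\av\cdot_\rA$ denote averages over the population and over the two groups. Put $F_\rH(\xi)=\av{F(\xi,\cdot)}_\rA$, $F_\rA(\xi)=\av{F(\cdot,\xi)}_\rH$ and $u=\av{F_\rH}_\rH=\av{F_\rA}_\rA$. Let $S$ and $V$ be the mean and variance of $\xi$, let $z=\xi-S$, and let $\Delta=\av\xi_\rH-\av\xi_\rA$ be the gap between the groups. Equation~\eqref{eq:rate} gives
\begin{align}
\dot x&=2yu+\mu(1-2x),\label{eq:x}\\
\dot S&=\eps\,(1-x-\av r),\label{eq:S}\\
\dot V&=2\eps\,(y\Delta-\av{zr}).\label{eq:V}
\end{align}
For a test function $\phi$, write $[\phi]=\av\phi_\rH-\av\phi_\rA$. Then
\begin{align}
\frac{d\av\phi_\rH}{dt}={}&\eps\av{(1-r)\phi'}_\rH+x\av{(1-F_\rA)\phi}_\rA\nonumber\\
&-x\av{(1+F_\rH-2u)\phi}_\rH-\frac{\mu x}{1-x}[\phi],\label{eq:H}\\
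\frac{d\av\phi_\rA}{dt}={}&-\eps\av{r\phi'}_\rA+(1-x)\av{(1+F_\rH)\phi}_\rH\nonumber\\
&-(1-x)\av{(1-F_\rA+2u)\phi}_\rA\nonumber\\
&+\frac{\mu(1-x)}{x}[\phi].\label{eq:A}
\end{align}
Subtracting the two equations gives
\begin{align}
\frac{d[\phi]}{dt}={}&\eps\big(\av{\phi'}_\rH-[r\phi']\big)-\alpha[\phi]\nonumber\\
&-{\rm Cov}_\rH(F_\rH,\phi)-{\rm Cov}_\rA(F_\rA,\phi),
\label{eq:gap}
\end{align}
where $\alpha=1+(1-2x)u+\mu(1/y-2)$. Note that $\alpha\ge c_0$, with $c_0=1-\max|F|>0$. The two groups thus exchange their members on a timescale of order one, however slow skills are.

\subsection{A shared skill does not cycle}

If every agent is assigned the same skill $S$, as in the reduced theory of Ref.~\cite{frigerio}, the dynamics becomes
\begin{equation}
\dot x=2yf(S)+\mu(1-2x),\qquad \dot S=\eps[1-x-r(S)].
\label{eq:shared}
\end{equation}
Divided by $y$, this vector field has divergence
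\[
-\mu\big[x^{-2}+(1-x)^{-2}\big]-\eps r'(S)/y<0 .
\]
By the Bendixson--Dulac criterion, it has no periodic orbit and no homoclinic loop. This argument does not use (A3), so it holds for all payoffs. Under (A3) and for small $\mu$, there is a single stationary state, close to $(x_*,0)$, which therefore attracts every solution.

\section{When does adoption settle?}\label{sec:settle}

\subsection{The threshold and the cycle}

The long-term behaviour of Eq.~\eqref{eq:rate} is governed by
\begin{equation}
\R=\frac{g\,y_*}{\Gamma}=\beta\,\frac{\frac{d}{ds}(\pi_\rA-\pi_\rH)}{\frac{d}{ds}\ln(v_\rA/v_\rH)}\bigg|_{s=s_*}.
\label{eq:R}
\end{equation}
The numerator measures how strongly skill makes AI attractive. The denominator measures how strongly skill resists change.

To describe the cycle, let $\theta=\ln\frac{x}{1-x}-\ln\frac{x_*}{1-x_*}$ and
\begin{equation}
U=x_*\ln\frac{x_*}{x}+(1-x_*)\ln\frac{1-x_*}{1-x}.
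\end{equation}
As a function of $\theta$, $U$ is convex, with $U'=x-x_*$ and $U''=y$. Consider the oscillator
\begin{equation}
\frac{d\theta}{d\tilde t}=2p,\qquad\frac{dp}{d\tilde t}=x_*-x,\qquad E=p^2+U(\theta).
\label{eq:osc}
\end{equation}
Let $I$ be the area enclosed by its orbit of energy $E$, let $T=dI/dE$ be the period, and let $J=\iint y\,d\theta\,dp$ over the enclosed region. Regarding $J$ as a function of $I$, define
\begin{equation}
j=J/I,\qquad\Psi=2j-J_I=j-I\,j_I ,
\label{eq:Psi}
\end{equation}
where the subscript denotes a derivative. These functions depend on the model only through $x_*$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Fix an initial adoption $x_0\in[0,1]$ and an initial skill $s_0\neq s_*$, common to all agents. Let $\eps\to0$, with $\mu/\eps\to0$ and $\mu\ge\eps^K$ for some fixed $K$.
\begin{enumerate}
\item[(a)] If $\R\le1$, then $\limsup_{t\to\infty}|x(t)-x_*|\to0$.
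\item[(b)] If $\R>1$, the equation $\R\Psi=y_*$ holds at exactly one energy $E_*>0$. Let $x_-<x_*<x_+$ be the two solutions of $U=E_*$. Then
\[
\liminf_{t\to\infty}x(t)\to x_-,\qquad\limsup_{t\to\infty}x(t)\to x_+ .
\]
On every sufficiently late interval of duration $T(E_*)/\sqrt{g\eps}$, adoption follows the orbit of energy $E_*$ of Eq.~\eqref{eq:osc}, with $\tilde t=\sqrt{g\eps}\,t$, up to a uniform error $o(1)$.
\item[(c)] The energy $E_*$ increases continuously from $0$ to $\infty$ as $\R$ increases from $1$ to $\infty$. As $\R\downarrow1$,
\begin{equation}
E_*\sim6\sqrt{\frac{y_*(\R-1)}{1+5y_*}},\quad x_+-x_-\sim2\sqrt{2y_*E_*}.
\label{eq:onset}
\end{equation}
\end{enumerate}
\end{theorem}

The theorem includes a population of experts who have never used AI. In the affine model, (A3) means $b<0<b+\eta-1$, and $s_*=-b/(\eta-1)$. The threshold is then
\begin{equation}
\beta\,(\eta-1)\,s_*(1-s_*)=1,
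\label{eq:affineR}
\end{equation}
whatever the ratio $\lambda_\rH/\lambda_\rA$. The Fermi rule exceeds it for every $\eta>1$ when selection is strong enough. The linear rule does not, because $|G|<1$ forces $\beta(\eta+1)<2$, and so $\R<1/2$.

With other learning curves, the linear rule can cycle at any $\beta>0$ allowed by (A1). For example, take affine payoffs with $s_*=1/2$, and $v_\rH=1-e^{-n(1-s)}$, $v_\rA=1-e^{-ns}$. Then $\R=\beta(\eta-1)(e^{n/2}-1)/(2n)$, which exceeds $1$ for large $n$.

The onset is abrupt, since the amplitude grows as $(\R-1)^{1/4}$ rather than as the square root found at a generic Hopf bifurcation. For $x_*=1/2$ and $\R=1.01$, the leading term of Eq.~\eqref{eq:onset} gives $E_*\approx0.2$. At this energy, adoption already ranges from $0.21$ to $0.79$.

\subsection{The gap between the groups feeds the oscillation}

We rescale the mean and the variance of skill by
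\[
p=S\sqrt{g/\eps},\qquad D=1-gV/\eps .
\]
The following reduction is proved in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:reduction}
Under the hypotheses of Theorem~\ref{thm:main}, there are a constant $C$ and a time $t_1(\eps)$ such that, for small $\eps$, $E(t_1)\ge1/2$ and the following hold for all $t\ge t_1$. We have $E\le C$, $|D|\le C$, $\Delta=\eps D+o(\eps)$, and
\begin{align}
\dot\theta&=2\sqrt{g\eps}\,p+2\eps\,[\,gxD+\Pi(p,D)]+o(\eps),\nonumber\\
\dot p&=\sqrt{g\eps}\,(x_*-x)-\eps\,\Gamma p+o(\eps),\label{eq:reduced}\\
\dot D&=2\eps\,[\Gamma(1-D)-gyD]+o(\eps).\nonumber
\end{align}
Here $\Pi$ is a fixed polynomial, and the errors are uniform in time.
\end{lemma}

The leading terms form the oscillator~\eqref{eq:osc}: high skill attracts users, and use lowers skill. The term $-\eps\Gamma p$ damps it, and is also present in Eq.~\eqref{eq:shared}. The term $gxD$ comes from individual memory, through the identities
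\begin{equation}
\av\xi_\rH=S+x\Delta,\qquad\av\xi_\rA=S-(1-x)\Delta .
\label{eq:rogers}
\end{equation}
At a fixed mean and a fixed positive gap, moving agents from H to A raises the mean skill of \emph{both} groups. This is the Will Rogers phenomenon of medical statistics~\cite{feinstein}. Under (A3), higher skill in both groups favours AI, so adoption reinforces itself. The effect is only of order $\eps$, but so is the damping.

We now average over the fast oscillation, as is done for the relaxation oscillations of lasers~\cite{oppo}. Along an orbit of Eq.~\eqref{eq:osc},
\begin{equation}
\oint2p^2d\tilde t=I,\qquad\oint(x-x_*)^2d\tilde t=\oint p\,U''d\theta=J .
\label{eq:averages}
\end{equation}
Moreover, $\oint y\,d\tilde t=dJ/dE$. As $(x-x_*)\,d\tilde t=-dp$, any function of $(p,D)$ multiplied by $x-x_*$ integrates to zero. In particular, $\Pi$ drops out of the change of energy over a period, and $\oint x(x-x_*)d\tilde t=J$. In the slow time $\eps\Gamma t$, and with $\kappa=g/\Gamma=\R/y_*$, the averaged system is therefore
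\begin{equation}
\dot I=2\kappa DJ-I,\qquad\dot D=2\,[\,1-D-\kappa DJ_I\,].
\label{eq:averaged}
\end{equation}

At the rest state, $I=0$ and $D=1/(1+\R)$, the eigenvalues are $(\R-1)/(\R+1)$ and $-2(1+\R)$. The variance of skills enters through $D$: skilled agents are drawn to AI, which narrows the gap. Dropping the variance, as in a first-order closure~\cite{frigerio,lambiotte}, sets $D=1$ and puts the threshold at $\R=1/2$. Thus the shared-skill model misses the instability altogether, and the first-order closure misplaces it by a factor of two, even as $\eps\to0$.

\subsection{Uniqueness of the cycle}

A stationary point of Eq.~\eqref{eq:averaged} with $I>0$ is a solution of $\kappa\Psi(I)=1$. The next lemma shows that there is at most one, and none below threshold.

\begin{lemma}\label{lem:shape}
For every $x_*\in(0,1)$, we have $j_I<0$ and $j_{II}>0$ for $I>0$. Both $j$ and $\Psi$ decrease strictly from $y_*$ to $0$, and
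\begin{equation}
\Psi=y_*-\frac{1+5y_*}{36}\,E^2+O(E^3).
\label{eq:expansion}
\end{equation}
\end{lemma}

\begin{proof}
We first express $j$ through the period. Integrating $y=y_*+(1-2x_*)(x-x_*)-(x-x_*)^2$ along an orbit and using Eq.~\eqref{eq:averages} gives $dJ/dE=y_*T-J$. Hence $e^EJ=y_*\int e^EdI$, that is,
\begin{equation}
j(I)=y_*\int_0^1e^{-\Omega_a(I)}da,\qquad\Omega_a(I)=E(I)-E(aI).
\label{eq:representation}
\end{equation}
We claim that $\Omega_a$ is concave for $0<a<1$. Since $E_{II}=-T_E/T^3$, it suffices to show that
\begin{equation}
\frac{I^2T_E}{T^3}=\Big(\frac IE\Big)^2\,\big(\sqrt E\,T_E\big)\,\Big(\frac{\sqrt E}{T}\Big)^3
\label{eq:factors}
\end{equation}
is non-decreasing. We show that each factor is non-negative and non-decreasing.

Put $\zeta={\rm sign}(\theta)\sqrt U$. Then
\begin{equation}
T=\int_{-\pi/2}^{\pi/2}\theta_\zeta(\sqrt E\sin\varphi)\,d\varphi,\qquad\theta_\zeta=\frac{2\zeta}{x-x_*}.
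\label{eq:period}
\end{equation}
As $|x-x_*|$ increases with $|\zeta|$ on each side of $0$, the ratio $T/\sqrt E$ decreases. This settles the third factor.

For the other two, we verify Chicone's condition~\cite{chicone}, the convexity of $U/U'^2$ in $\theta$. Let $\omega=x-x_*$ and $\Lambda=3y-\omega(1-2x)$. Direct differentiation gives
\begin{equation}
(U/U'^2)''=y\,(2U\Lambda-3\omega^2)/\omega^4 .
\label{eq:chicone}
\end{equation}
Let $W$ be a random variable with density $2(1-w)$ on $[0,1]$, and set $Y=(x-W\omega)(1-x+W\omega)>0$. Taylor's formula, applied to $U$ as a function of $x_*$, gives $U=\frac12\omega^2\,\mathbb E(1/Y)$. Also $\mathbb EY=\Lambda/3-\omega^2/6$. Thus $\Lambda>0$, and Jensen's inequality gives $2U\Lambda\ge3\omega^2$.

It follows that $\theta_{\zeta\zeta\zeta}=2\theta_\zeta\,(U/U'^2)''\ge0$. By Eq.~\eqref{eq:period}, $T$ is an even convex function of $\sqrt E$. Therefore $\sqrt E\,T_E$ is non-negative and non-decreasing. So is $I/E$, which is the mean of $T$ over $[0,E]$. This proves the claim.

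As $U$ grows linearly at both ends, $I$ is asymptotically proportional to $E^{3/2}$, so that $\Omega_a\to\infty$ as $I\to\infty$. Being concave, $\Omega_a$ then has a positive derivative. Equation~\eqref{eq:representation} now gives $j_I<0$, $j_{II}>0$ and $j\to0$. Consequently $\Psi_I=-Ij_{II}<0$. Since $J_I>0$, we also have $j<\Psi<2j$, so $\Psi\to0$.

Finally, ${\rm Var}\,Y=(1-4y)\omega^2/18+O(\omega^3)$, so the right-hand side of Eq.~\eqref{eq:chicone} tends to $(1-y_*)/(6y_*)$ as $\omega\to0$. Hence $T=T(0)[1+\vartheta E+O(E^2)]$, with $\vartheta=(1-y_*)/(12y_*)$. With $\iota=I/T(0)$, Eq.~\eqref{eq:representation} gives
\[
j/y_*=1-\tfrac12\iota+\tfrac16(1+2\vartheta)\iota^2+O(\iota^3),
\]
from which Eq.~\eqref{eq:expansion} follows.
\end{proof}

\subsection{Convergence to the cycle}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:shape} gives the existence and uniqueness of $E_*$. It also gives part (c), as $U\sim(x-x_*)^2/(2y_*)$ near $x_*$.

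We next study Eq.~\eqref{eq:averaged} on the half-plane $I\ge0$. Its solutions are bounded: $D$ is bounded because $J_I>0$, and then $I$ is bounded because $j\to0$. For $I>0$, let $q=2\kappa D-1/j$. The system becomes
\begin{align*}
\dot I&=Jq,\\
\dot q&=-\big[2(1+\kappa J_I)+J\,(1/j)_I\big]\,q+\frac2j\,(\kappa\Psi-1).
\end{align*}
By Lemma~\ref{lem:shape}, the bracket exceeds $2$. Thus
\[
\mathcal W=\frac{q^2}2+\int_1^I\frac{2(1-\kappa\Psi)}{jJ}\,dI
\]
satisfies $\dot{\mathcal W}\le-2q^2$, and is constant only along stationary solutions.

If $\R>1$, then $\mathcal W\to\infty$ as $I\to0$ and as $I\to\infty$, and its only critical point is the stationary point of energy $E_*$. By LaSalle's principle, this point is stable and attracts all of $I>0$.

If $\R\le1$, there is no stationary point with $I>0$. By the same principle, no limit point has $I>0$, so every solution tends to the rest state. This state is stable for $\R<1$ by linearisation. For $\R=1$, Eq.~\eqref{eq:expansion} shows that $\mathcal W$ extends continuously to $I=0$ and has a strict minimum at the rest state, which is again stable. We set $E_*=0$ for $\R\le1$.

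It remains to return to Eq.~\eqref{eq:reduced}. For $0\le E\le C$, the period $T$ is bounded above and below. Over one period, which lasts $O(\eps^{-1/2})$, the variables $(\theta,p,D)$ stay within $O(\sqrt\eps)$ of an unperturbed orbit. The increments of $I$ and $D$ over this period therefore agree with those of Eq.~\eqref{eq:averaged} up to $o(\sqrt\eps)$. By Gronwall's inequality, $(I,D)$ follows Eq.~\eqref{eq:averaged} up to $o(1)$ on each bounded interval of slow time~\cite{sanders}. The error is uniform in the starting time $t\ge t_1$.

By Lemma~\ref{lem:reduction}, $(I,D)(t_1)$ lies in a fixed compact subset of the basin of the attracting point. Enlarge it to a compact neighbourhood $\mathcal K$ of that point within the basin. For any small $\delta>0$, all averaged solutions from $\mathcal K$ are within $\delta$ of the point after some slow time $L$. Apply the approximation on intervals of slow length $2L$, restarting at each multiple of $L$. By induction, for small $\eps$, $(I,D)$ stays within $2\delta$ of the point at all later times. Hence $\limsup_{t\to\infty}|E(t)-E_*|\to0$. Together with the estimate over one period, this proves (a) and (b).
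\end{proof}

\section{Any complementarity can produce cycles}\label{sec:any}

In the affine model, Theorem~\ref{thm:main} requires $\eta>1$. We now allow any $\eta>0$, and drop (A1)--(A3). We take
\begin{equation}
b<1<b+\eta ,
\label{eq:window}
\end{equation}
so that AI helps an expert, but a user who has lost all skill earns less than an expert working alone. We call a user \emph{ahead} if their skill exceeds $s_c=(1-b)/\eta$, and \emph{behind} otherwise. An expert who adopts AI stays ahead for a time
\[
\tau=\lambda_\rA^{-1}\ln(1/s_c).
\]

\begin{theorem}\label{thm:any}
Consider the affine model under Eq.~\eqref{eq:window}, and let $0<\delta\le1/16$. There is $\mu_0(\delta)>0$ such that, whenever
\begin{equation}
\mu\le\mu_0,\qquad4\ln(1/\mu)\le\tau\le\mu_0/\mu,
\label{eq:regime}
\end{equation}
there is $\nu>0$ with the following property. Suppose that $\lambda_\rH\ge1/\nu$ and $G(\nu)\ge1-\nu$. If a solution has $x(t)\le\delta$, then there are times
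\[
t+\tau<t'<t''\le t+\tau+(2/\delta)\ln(1/\mu)
\]
such that
\begin{enumerate}
\item[(a)] at $t'$, a fraction larger than $1-\delta$ of the population uses AI and earns less than an unaided expert;
\item[(b)] at $t''$, adoption is below $\delta$ and the mean skill is above $1-\delta$.
\end{enumerate}
In particular, a population of experts passes through these two stages infinitely often.
\end{theorem}

The condition on $G$ holds for the Fermi rule at large $\beta$, and for $G={\rm sign}$. With Proposition~\ref{prop:substitute}, the theorem gives a dichotomy for $\eta\ge0$: the remaining parameters can be chosen to make a population of experts oscillate if and only if $\eta>0$. The mechanism is a delay, akin to that of epidemics with a fixed period of immunity~\cite{hethcote}. Agents who adopt together fall behind together.

\begin{proof}
We first study the limit $\nu\to0$, which is justified in Appendix~\ref{app:limit}. In this limit, all non-users have skill $1$. Let $h=1-x$, and let $P$ and $Q$ be the fractions of the population that are ahead and behind. New users enter with skill $1$ at total rate $h(2P+\mu)$. Each user leaves at rate $\mu$ while ahead, and at rate $2h+\mu$ once behind. Thus
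\begin{equation}
\dot h=-2h(1-h-2Q)+\mu(1-2h).
\label{eq:h}
\end{equation}
Take $t=0$, write $\ell=\ln(1/\mu)$, and let $\mu_0$ be small.

\emph{Adoption.} Let $t_0$ be the first time at which $x=1/4$. Before $\min(t_0,\tau)$, the users who entered after time $0$ are all ahead. Their mass $Z$ obeys
\[
\dot Z\ge\tfrac34(2Z+\mu)-\mu Z\ge Z+\mu/2 ,
\]
so $t_0\le\ell$. Up to time $\tau$, only initial users can be behind, and $Q\le1/16$. On $[t_0,\tau]$, Eq.~\eqref{eq:h} then keeps $h\le3/4$ and gives $\dot h\le-h/4+\mu$. In particular, $h(\tau)\le3/8$. On $[\tau,t_0+\tau]$, the users who are behind were all present at $t_0$, so $Q\le1/4$. The same inequality then holds, with $h\le3/8$. Hence
\begin{equation}
h(t)\le e^{-(t-t_0)/4}+4\mu\qquad\text{on }[t_0,t_0+\tau].
\end{equation}

\emph{Dependence.} We have $h(t_0+\tau)\le5\mu$, and $\dot h\le2h+\mu$ at all times. Therefore $h(t_0+\tau+a)\le6\mu e^{2a}$ for $a\ge0$. At $t'=t_0+\tau+\ell/4$, this gives $h\le6\sqrt\mu$. The users who are ahead at $t'$ entered after $t_0+\ell/4$, so
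\[
P(t')\le3\int_{t_0+\ell/4}^{t'}h\,dt\le12\mu^{1/16}+12\mu\tau+9\sqrt\mu .
\]
Let $\tilde P=P+\mu/2$. For small $\mu_0$, we obtain $\tilde P(t')\le\delta^2/64$ and $Q(t')>1-\delta$. There is no atom of users at $s_c$ at this time, since the initial users are below $s_c$ and the rate of entry is bounded. This gives (a).

\emph{Return.} For $t\ge t'$, we have
\[
d\tilde P/dt\le2h\tilde P,\qquad\dot x=2h(2\tilde P-x)-\mu .
\]
With $\sigma=2\int_{t'}^th$, it follows that
\[
\tilde P\le\tilde P(t')e^\sigma,\qquad x\le e^{-\sigma}+\tilde P(t')e^\sigma .
\]
If $\sigma$ reaches $\ln(4/\delta)$, then $x\le5\delta/16$. So, as long as $x$ remains above $\delta/2$, we have $\sigma<\ln(4/\delta)$ and $\tilde P\le\delta/16$. During that time, $\dot h\ge\frac34\delta h+\mu$. As $h\le1$, this can last at most $4\ell/(3\delta)$. Thus $x=\delta/2$ at a time $t''\le\tau+2\ell/\delta$, which gives (b).

\emph{Finite parameters.} Suppose that the theorem fails for every $\nu>0$. Take a sequence of counterexamples with $\nu\to0$, shifted to start at time $0$. By Lemma~\ref{lem:limit}, a subsequence converges weakly, at each positive time, to a solution of the limiting system with $x(0)\le\delta$. This solution satisfies (a) and (b) at the times found above. Both conditions are open for weak convergence, so they hold at the same times for all late terms of the subsequence. This is a contradiction.
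\end{proof}

\section{Discussion}\label{sec:discussion}

Skill erosion has mainly been studied as a cause of lock-in. We have shown that, with a complementary tool, it can also keep a population from settling. In the limit of slow skills covered by Theorem~\ref{thm:main}, Eq.~\eqref{eq:R} separates balance from oscillation, and all models with the same $x_*$ and $\R$ have the same limiting cycle, up to the unit of time. Nothing in the proof is specific to AI. It applies to any two imitated behaviours that deplete and restore a private resource under the same assumptions.

These cycles would be hard to foresee from average skill. The mean skill varies only by $O(\sqrt\eps)$, and the gap that drives the oscillation is $O(\eps)$, while adoption varies by an amount of order one. In the affine model, the threshold~\eqref{eq:affineR} involves neither the rate of learning nor the rate of erosion. As long as both remain slow, changing them alters the level, amplitude and period of adoption, but does not remove the cycle. Payoffs stay close to $s_*<1$ on both sides of the threshold, so a population of experts ends up earning less than it did without the tool.

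Our results have several limits. They concern an infinite well-mixed population without crowding. Crowding or exploration of order $\eps$ would add to the damping in Eq.~\eqref{eq:reduced}. Theorem~\ref{thm:main} assumes a common initial skill, and describes all late times up to an error that vanishes with $\eps$. It does not assert exact convergence or exact periodicity at fixed $\eps$. Theorem~\ref{thm:any} gives sufficient conditions only, and its constant $\nu$ is not explicit. It remains open to locate the boundary of the oscillating region for $\eta<1$, and to determine whether cycles stay synchronised across a social network.

\appendix

\section{Concentration of skills and proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

The difficulty is to control the skills within each group for all times, including when one group is very small. Below, $c$ and $C$ are positive constants, independent of $\eps$ and $t$, that may change from line to line. Since $\dot x\ge\mu-3x$, and likewise for $1-x$, both groups have mass at least $\mu/4$ for $t\ge1$. In particular, $|\theta|=O(\ln\eps^{-1})$ for $t\ge1$.

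Let $\xi_0$ be the initial skill. We take $\xi_0>0$; the other case follows by exchanging H and A and reflecting $\xi$. The second and third steps use a small constant $\delta_1$, with $\delta_1<\xi_0$. We then fix $\delta>0$ much smaller than $\delta_1$.

\paragraph{Approach to the break-even skill.} Let $\bar\xi$ solve $d\bar\xi/dt=-\eps r(\bar\xi)$ from $\xi_0$. It reaches $\delta$ at a time $t_*=O(1/\eps)$. By (A3), $f\ge2u_0$ on $[\delta,\xi_0]$ for some $u_0>0$. Consider the largest initial subinterval of $(0,t_*]$ on which $u\ge u_0$.

On this interval, Eq.~\eqref{eq:x} shows that $x\ge1/2$ after a time $O(\ln\eps^{-1})$, and that $\int(1-x)dt=O(\ln\eps^{-1})$. A tagged agent begins spells in H at a rate at most $\mu+2(1-x)$, whose integral is $O(\ln\eps^{-1})$. Once $x\ge1/2$, each spell ends at a rate at least $c_0/2$. The total time $\Theta$ spent in H is thus dominated by $O(\ln\eps^{-1})$ plus a sum of $1+N$ independent exponential variables of rate $c_0/2$, where $N$ is Poisson with mean $O(\ln\eps^{-1})$. Hence $\mathbb Ee^{c_0\Theta/4}\le\eps^{-C}$.

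As $r$ is increasing, $0\le\xi-\bar\xi\le\eps\Theta$. Therefore
\[
\mathbb P\big(\xi-\bar\xi>\sqrt\eps\big)\le\eps^{-C}e^{-c_0/(4\sqrt\eps)} .
\]
This remains smaller than any power of $\eps$ after division by the mass of either group, for $t\ge1$. For $t\le1$, all skills are within $\eps$ of $\bar\xi$. Thus $\av{(\xi-\bar\xi)^4}\le2\eps^2$ within each group, and $u=f(\bar\xi)+O(\sqrt\eps)>u_0$. The interval is therefore all of $(0,t_*]$. At $t_*$, we have $S=\delta+O(\sqrt\eps)$ and $\av{z^4}_\rH,\av{z^4}_\rA\le32\eps^2$.

\paragraph{Skills remain concentrated.} We show that, for $t\ge t_*$ and as long as $|S|\le\delta_1$,
\begin{equation}
\av{z^4}_\rH+\av{z^4}_\rA\le C\eps^2 ,
\label{eq:fourth}
\end{equation}
with $C$ independent of $\delta$. By continuity, it suffices to prove this while the left-hand side is at most $\eps$. The variances of the groups are then $O(\sqrt\eps)$. Equation~\eqref{eq:gap} with $\phi=\xi$ gives $\Delta=O(\sqrt\eps)$. Up to $O(\sqrt\eps)$, we therefore have $F_\rH=F(\xi,S)$, $F_\rA=F(S,\xi)$, $u=f(S)$ and $\av r=r(S)$.

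Let
\[
B(\xi,S)=F(\xi,S)+F(S,\xi)-2f(S).
\]
The ratio $B/(\xi-S)$ extends continuously to the diagonal. For $S=0$, it is positive at every $\xi$: it equals $g$ at $\xi=0$, and elsewhere
\[
B(\xi,0)=G(\pi_\rA(\xi)-\pi_\rH(0))-G(\pi_\rH(\xi)-\pi_\rH(0))
\]
has the sign of $\xi$ by (A3). By compactness, we can choose $\delta_1$ so that $(\xi-S)B\ge0$ for all $\xi$ and all $|S|\le\delta_1$. We also choose it so that $|u|\le c_0/4$.

We use a perturbed test function~\cite{psv}. Let $\mathcal L$ be the generator of the tagged agent, including the time derivative. Put $\chi=\mathbf 1_\rH-(1-x)$ and $k=\kHA+\kAH\ge c_0$. Then
\begin{align*}
\mathcal Lz&=\eps\,(\chi-r+\av r),\\
\mathcal L\chi&=-k\chi-y\,(F_\rH+F_\rA-2u).
\end{align*}
Define
\[
w(t,\xi)=\int_t^\infty\exp\Big(-\int_t^{t'}k(t'',\xi)\,dt''\Big)dt' .
\]
This function is positive, $w$ and $\partial_\xi w$ are bounded, and $\partial_tw=kw-1$. For $\Phi=z^4+4\eps z^3\chi w$, the terms in $\chi$ cancel at order $\eps$, and
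\begin{align*}
\mathcal L\Phi={}&-4\eps z^3\big[r-\av r+yw(F_\rH+F_\rA-2u)\big]+O(\eps^2z^2)\\
\le{}&\eps\big(-cz^4+C\sqrt\eps\,|z|^3+C\eps z^2\big).
\end{align*}
The last line uses (A2) and the sign of $B$. Young's inequality gives $|\Phi-z^4|\le z^4/2+C\eps^4$ and $\mathcal L\Phi\le\eps(-c\Phi+C\eps^2)$. Hence $\av{z^4}\le C\eps^2$.

To pass to the groups, note that $\av{z^4}_\rH\le2\av{z^4}$ when $x\le1/2$. When $x\ge1/2$, we have $\av{z^4}_\rA\le2\av{z^4}$, and Eq.~\eqref{eq:H}, with $\dot S=O(\eps)$, gives
\begin{align*}
\frac d{dt}\av{z^4}_\rH\le{}&C\eps\av{|z|^3}_\rH+2\av{z^4}_\rA\\
&-\frac{c_0}4\av{z^4}_\rH-\frac{\mu x}{1-x}[z^4].
\end{align*}
This is negative whenever $\av{z^4}_\rH$ exceeds a large multiple of $\eps^2$. The same argument applies to users, by Eq.~\eqref{eq:A}, which proves Eq.~\eqref{eq:fourth}.

Equation~\eqref{eq:gap} now gives $\dot\Delta=-\alpha\Delta+O(\eps)$. So $\Delta=O(\eps)$ after a further time $O(\ln\eps^{-1})$, during which $S$ changes by $o(1)$.

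\paragraph{Large oscillations are damped.} From then on, as long as $|S|\le\delta_1$,
\begin{align*}
\dot\theta&=2f(S)+\mu(1-2x)/y+O(\eps),\\
\dot S&=\eps\,[x_*-x-r(S)+r(0)]+O(\eps^2).
\end{align*}
Let $c_1=\frac12\min r'$ and
\[
\mathcal H=2\int_0^Sf+\eps U(\theta)+c_1\eps\,\theta S .
\]
Both $U(\theta)$ and $\theta(x-x_*)$ are at least $c|\theta|-C$. For small $\delta_1$, it follows that
\[
c(S^2+\eps|\theta|)-C\eps\le\mathcal H\le C(S^2+\eps|\theta|).
\]
Differentiating gives
\begin{align*}
\dot{\mathcal H}={}&-2\eps f(S)\,[r(S)-r(0)-c_1S]-c_1\eps^2\theta\,(x-x_*)\\
&+\eps\mu\,(x-x_*+c_1S)(1-2x)/y\\
&+O\big(\eps^2+\eps^2|\theta|(|S|+\eps)\big).
\end{align*}
For small $\delta_1$, the exploration term is negative near $x=0$ and $x=1$, so it is at most $C\eps\mu$. Hence $\dot{\mathcal H}\le-c\eps\mathcal H+C\eps^2$.

At the start of this step, $\mathcal H$ is of order $\delta^2$. As $\delta$ is much smaller than $\delta_1$, the bound $|S|\le\delta_1$ never fails. Moreover, for a large constant $C_1$, the function $\mathcal H$ decreases to $C_1\eps$ and never exceeds this value again. If $C_1$ is large enough, $E\ge1$ at the time when this value is reached. At all later times, $E\le C$.

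\paragraph{The reduced equations.} Now $\theta$ is bounded, and $\av{|\xi|^n}=O(\eps^{n/2})$ in both groups for $n\le4$. Also $\alpha=1+O(\sqrt\eps)$, $D$ is bounded and $\dot E=O(\eps)$.

Equation~\eqref{eq:gap} with $\phi=\xi^2$ reads $d[\xi^2]/dt=-\alpha[\xi^2]+O(\eps^{3/2})$. After a time $O(\ln\eps^{-1})$, both groups therefore have variance $V+O(\eps^{3/2})$. Let $F_1$ and $F_2$ be the partial derivatives of $F$ at $(0,0)$, so that $F_1+F_2=g$. Equation~\eqref{eq:gap} with $\phi=\xi$ becomes
\[
\dot\Delta=\eps-\Delta-gV+O(\eps^{3/2}).
\]
By Eq.~\eqref{eq:V}, $\dot V=O(\eps^2)$. After another time $O(\ln\eps^{-1})$, we thus have $\Delta=\eps D+O(\eps^{3/2})$. We call this time $t_1$. The two delays change $E$ by $o(1)$, so $E(t_1)\ge1/2$.

For $t\ge t_1$, expand $F$ to second order and use Eq.~\eqref{eq:rogers}. This gives
\[
u=gS+(gx-F_2)\Delta+a_1S^2+a_2V+O(\eps^{3/2}),
\]
where $a_1$ and $a_2$ are constants. We also have
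\[
\av r=r(0)+\Gamma S+O(\eps),\qquad\av{zr}=\Gamma V+O(\eps^{3/2}).
\]
Substitute these expansions in Eqs.~\eqref{eq:x}--\eqref{eq:V}, with $S^2=\eps p^2/g$, $V=\eps(1-D)/g$ and $\mu=o(\eps)$. The result is Eq.~\eqref{eq:reduced}, with
\[
\Pi=-F_2D+[a_1p^2+a_2(1-D)]/g .
\]
This completes the proof of Lemma~\ref{lem:reduction}.

\section{Fast relearning and strong selection}\label{app:limit}

\begin{lemma}\label{lem:limit}
Fix $b,\eta,\lambda_\rA$ and $\mu$ as in Theorem~\ref{thm:any}. Consider any sequence of solutions with $\lambda_\rH\ge1/\nu$, $G(\nu)\ge1-\nu$ and $\nu\to0$. Along a subsequence, $x$ converges locally uniformly, and $(n_\rH,n_\rA)$ converges weakly at each $t>0$ to a solution of the limiting system of Sec.~\ref{sec:any}.
\end{lemma}

\begin{proof}
All switching rates are at most $3$. We can thus pass to a subsequence along which $h=1-x$ converges locally uniformly and $n_\rA(0)$ converges weakly. We can also assume that the total rate of entry into A converges weakly-$*$ in $L^\infty$.

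The deficit $M=\int(1-s)\,n_\rH(ds)$ obeys $\dot M\le-\lambda_\rH M+3$. Hence $n_\rH(t)\to h(t)\delta_1$ for $t>0$, where $\delta_1$ is here the point mass at skill $1$. The skills of entering users concentrate at $1$ as well. The rate $\kAH(s)$ tends to $\mu+2h\mathbf 1_{s<s_c}$, locally uniformly for $t>0$ and $s\neq s_c$.

The skill of a user decays as $e^{-\lambda_\rA t}$, so it spends a time $O(a)$ within a small distance $a$ of $s_c$. The probability of remaining a user between two times therefore converges uniformly, on bounded intervals, to a continuous function of these times and of the starting skill. Integrating along characteristics shows that $n_\rA(t)$ converges weakly for every $t$, with the stated rates of departure.

The limit has an atom at $s_c$ for at most countably many $t$. At all other positive times, the rate of entry $\int\kHA\,dn_\rH$ converges to $h(2P+\mu)$. This identifies its weak-$*$ limit and completes the proof.
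\end{proof}

\end{document}
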